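# Batch Sizes Driven by Estimated Non-Euclidean Gradient Noise Scales Have a Phase Transition at Tolerance 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Euclidean gradient noise scales (GNS) offer a way to grow the batch size of signSGD and stochastic spectral descent (specSGD) automatically. With the exact GNS, both methods converge at rate $K^{-1/2}$ in $K$ steps for every tolerance $\theta<1$. However, implementations estimate the GNS from a few data-parallel ranks, and the estimate can be too small by an arbitrary factor. In this work, we determine the worst-case convergence rate under the estimated GNS, up to universal constants, for every tolerance and every even number of ranks. The rate is $K^{-1/2}$ for $\theta<1/2$, even with two ranks. It drops to $K^{-1/6}$ at $\theta=1/2$, and for $\theta>1/2$ there is an error floor proportional to $\sqrt{2\theta-1}$. Above the threshold, which includes the value $0.6$ used for language models, we give a convex problem on which the batch never grows and the loss increases at every step. The upper bounds rest on a dimension-free inequality between the nuclear-norm error of a sample mean and its estimated standard error.

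## 1 Introduction

Adaptive batch size methods replace a hand-tuned schedule with a feedback loop: they measure the ratio of gradient noise to signal and enlarge the batch when it is too high (Byrd et al., 2012; McCandlish et al., 2018). Naganuma et al. (2026) extended this approach to signSGD and specSGD by measuring both quantities in the optimizer's dual norm. They prove convergence when the batch size is $\theta^{-2}$ times the resulting GNS, for any $\theta\in(0,1)$.

Their algorithm cannot observe the GNS. It estimates the noise from the disagreement among $R$ ranks, and the signal from the mini-batch gradient. Both substitutions push the batch size down. The non-Euclidean noise is the trace of the *square root* of a covariance, so an unbiased covariance estimate understates it. The norm of the mini-batch gradient overstates the signal. This raises a basic question: *for which tolerances does the estimated GNS still make the optimizer converge, and how fast?*

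We find that the estimate can miss the GNS by any factor, yet its noise term misses the *actual mean gradient error* by a factor of at most two. That factor sets the threshold, and a cubic correction to it sets the behavior near the threshold.

**Contributions.** We prove a sharp inequality for the rank-based noise estimator (Lemma 3.1). We show that the algorithm can diverge for every $\theta>1/2$, with all of its heuristics and with momentum (Theorem 3.2). Our main result gives matching upper and lower bounds for the unsmoothed rule at all tolerances (Theorem 3.3). We also treat symmetric noise, moving averages, and the number of samples used. All results are worst-case guarantees, and we report no experiments.

## 2 Background

We minimize $\mathcal L(X)=\mathbb E_\xi[\ell(X;\xi)]$ over $X\in\mathbb R^{m\times n}$. The spectral, nuclear, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_F$.

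### 2.1 Stochastic Sign and Spectral Descent

Given the mean $G_k$ of $B_k$ fresh i.i.d. sample gradients, specSGD updates
$$X_{k+1}=X_k-\eta_kP_k,\qquad P_k=\operatorname{matsign}(G_k),$$
where $\operatorname{matsign}(U\Sigma V^\top)=UV^\top$ for a reduced SVD. On diagonal matrices this is signSGD, and $\|\cdot\|,\|\cdot\|_*$ become the $\ell_\infty,\ell_1$ norms. Every statement below applies to both methods.

Write $E_k=G_k-\nabla\mathcal L(X_k)$, and let $\mathbb E_k$ condition on the history before batch $k$ is drawn. As in the proof of Lemma A.1 of Naganuma et al. (2026),
$$\langle\nabla\mathcal L(X_k),P_k\rangle\ge\|G_k\|_*-\|E_k\|_*.\tag{1}$$

Let $Z=\nabla\ell(X;\xi)-\nabla\mathcal L(X)$, $C(X)=\mathbb E[ZZ^\top]$, and $s(X)=\operatorname{tr}C(X)^{1/2}$. For signSGD, $s(X)$ is the sum of the coordinate standard deviations.

**Assumption 2.1.** We have $\mathcal L(X_0)-\inf\mathcal L\le\Delta$, and for all $X,Y$,
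$$\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_*\le L\|X-Y\|,\qquad \mathbb EZ=0,\qquad s(X)\le s.$$

### 2.2 Exact and Estimated Gradient Noise Scales

The exact GNS is $\mathcal B(X)=s(X)^2/\|\nabla\mathcal L(X)\|_*^2$. To estimate it, Naganuma et al. (2026) split the batch equally among $R\ge2$ ranks with local means $G_k^j$ and compute
$$\hat C_k=\frac{B_k}{R(R-1)}\sum_{j=1}^R(G_k^j-G_k)(G_k^j-G_k)^\top,\qquad \hat s_k=\operatorname{tr}\hat C_k^{1/2}.$$
We call $\tau_k=\hat s_k/\sqrt{B_k}$ the *estimated standard error*. Starting from $N_{-1}=M_{-1}=0$, their controller is
$$N_k=\beta N_{k-1}+(1-\beta)\hat s_k^2,\qquad M_k=\beta M_{k-1}+(1-\beta)\|G_k\|_*^2,$$
$$\boxed{\,B_{k+1}=\max\Big\{B_k,\ \Big\lceil \frac{N_k}{\theta^2M_k}\Big\rceil\Big\}.\,}\tag{2}$$
We take $B_0$ to be a multiple of $R$ and round up to multiples of $R$. We set $0/0=0$. An infinite batch, which arises only if $M_k=0<N_k$, returns the exact gradient and $\hat s=0$.

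We distinguish three versions:

- The *basic rule* is (2) with $\beta=0$. It enlarges the batch exactly when $\tau_k>\theta\|G_k\|_*$.
- The *capped rule* is the basic rule with $B_{k+1}$ truncated at $4B_k$.
- The *full algorithm* is their Algorithm 1 with a common smoothing parameter $\beta\in[0,1)$. It allows any measurement period and warm-up, and scales the learning rate by $\sqrt{B_k/B_0}$.

**Earlier analyses.** Rule (2) descends from the Euclidean norm test (Byrd et al., 2012) and its distributed implementation (Lau et al., 2024). The convergence theorems in these works, and those of Naganuma et al. (2026), assume a test based on exact population quantities. Bollapragada et al. (2018, Section 4.2) observed that an inflated mini-batch gradient norm can keep the batch from growing, and added a heuristic safeguard. A recent preprint (arXiv:2612.28818) shows that sampling at the current iterate until an empirical test passes cannot in general enforce the exact test.

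At a fixed batch size, rare large gradients can defeat Adam and signSGD (Reddi et al., 2018; Karimireddy et al., 2019). Tao et al. (2026) give tight rates for signSGD and specSGD when the batch size is set in advance. Our lower bounds build on these constructions, but must also hide the noise from the controller at every step. We know of no earlier threshold or tight rate for the estimated non-Euclidean GNS.

## 3 Estimated Non-Euclidean GNS

All proofs are in Appendix A.

### 3.1 What the Estimator Measures

Consider the noise $Z=e_\xi-\mathbf 1/d$, with $\xi$ uniform on $\{1,\dots,d\}$. Up to sign, this is the label noise in the bias gradient of a softmax classifier. Here $s^2=d-1$, while every batch of size $B$ gives $\hat s^2\le B$ (Lemma A.4). The estimate is therefore arbitrarily poor when $d\gg B$, even with one rank per sample.

However, (1) only requires control of the mean error $\mathbb E_k\|E_k\|_*$, and the estimator does provide this.

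**Lemma 3.1.** *Let $R$ be even and $u_k=\mathbb E_k\|E_k\|_*$. Then*
$$\boxed{\,u_k+\frac{B_k\,u_k^3}{16s^2}\ \le\ 2\,\mathbb E_k[\tau_k].\,}\tag{3}$$
*Moreover, $\mathbb E_k\|E_k\|_*^2\le4\mathbb E_k[\tau_k^2]$. If $Z$ and $-Z$ have the same law, then $u_k\le\mathbb E_k[\tau_k]$.*

In the example, $\tau\le1$ and $u\ge2(1-B/d)$. Thus $2\mathbb E\tau-u\le2B/d$, so the factor $2$ is optimal and the cubic term is optimal up to its constant.

### 3.2 Divergence Above the Threshold

**Theorem 3.2.** *Let $\theta\in(1/2,1)$, $R\ge2$, $B_0$, and a momentum parameter $\mu\in[0,1)$ be given. There is a finite average of smooth, convex, Lipschitz losses that has a minimizer, together with a starting point and a constant $c>0$, such that the following holds. Run the full algorithm with direction $\operatorname{matsign}(\sum_{i\le k}\mu^{k-i}G_i)$ and any positive learning rates, possibly chosen adaptively. Then for every sequence of samples and every $k$,*
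$$B_k=B_0\qquad\text{and}\qquad\mathcal L(X_{k+1})\ge\mathcal L(X_k)+c\,\eta_k .$$

The case $\mu>0$ covers Signum, and Muon with exact orthogonalization. For signSGD with $\theta=0.6$, the problem needs only $6B_0+2$ parameters.

### 3.3 The Worst-Case Rate at Every Tolerance

Let
$$\nu=\frac{s}{\sqrt{B_0}},\qquad\delta=\sqrt{\frac{L\Delta}{K}}$$
be the initial noise level and the noiseless rate. Define $\varepsilon_*$ as the unique positive solution of
$$\boxed{\,(1-2\theta)\,\varepsilon_*+\frac{\varepsilon_*^3}{\nu^2}=\delta.\,}\tag{4}$$

**Theorem 3.3.** *Let $\theta\in(0,1)$, let $R$ be even, and suppose $\nu^2\le L\Delta\le K\nu^2$. Use the basic or the capped rule.*

1. *With $\eta_k=\sqrt{2\Delta/(LK)}$, every problem satisfying Assumption 2.1, in any dimension, has*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(X_k)\|_*\le10\,\varepsilon_*.$$
2. *For every deterministic sequence of positive learning rates, there is a problem satisfying Assumption 2.1 on which, for every sequence of samples,*
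$$\min_{k\le K}\|\nabla\mathcal L(X_k)\|_*\ge\varepsilon_*/24.$$
*This part also holds for odd $R$ and for the full algorithm.*

The condition $L\Delta\le K\nu^2$ says that the run is long enough for noise to matter. The condition $\nu^2\le L\Delta$ can be arranged in the upper bound by enlarging $\Delta$.

**Table 1.** Worst-case gradient norm as $K\to\infty$, up to universal constants.

| Tolerance | Estimated GNS (Theorem 3.3) |
|---|---|
| $\theta<1/2$ | $\dfrac{1}{1-2\theta}\left(\dfrac{L\Delta}{K}\right)^{1/2}$ |
| $\theta=1/2$ | $\nu^{2/3}\left(\dfrac{L\Delta}{K}\right)^{1/6}$ |
| $\theta>1/2$ | $\nu\sqrt{2\theta-1}$ |

Below the threshold, two ranks recover the $K^{-1/2}$ rate of the exact GNS. The "maximum efficiency" batch size $4\mathcal B$ of Naganuma et al. (2026) corresponds to $\theta=1/2$, which is exactly critical. At their language-model setting $\theta=0.6$, the floor has order $\nu$, the same guarantee as never increasing the batch. This does not contradict their experiments, since failure requires asymmetric noise.

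**Proposition 3.4.** *Under Assumption 2.1, suppose that $R$ is even and that $Z$ and $-Z$ have the same law at every $X$. For all $\theta\in(0,1)$, the basic and capped rules with $\eta_k=\sqrt{2\Delta/(LK)}$ satisfy*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(X_k)\|_*\le\frac{\sqrt{2L\Delta}+2\nu}{(1-\theta)\sqrt K}.$$

## 4 Implementation

We next consider smoothing and sample cost under a bounded-noise condition. For matrices $A$ with columns in the range of $C(X)$, define the Hilbert norm
$$|A|_X^2=s(X)\operatorname{tr}\big(A^\top C(X)^{-1/2}A\big).$$
Then $\mathbb E|Z|_X^2=s(X)^2$. In this section $R$ is even, Assumption 2.1 holds, and
$$|Z|_X\le\kappa\,s(X)\quad\text{almost surely, for every }X.\tag{5}$$
Our lower-bound problems satisfy (5) with $\kappa=1$, so this condition does not raise the threshold.

### 4.1 Moving Averages

When the step is proportional to the dual norm of the gradient, the threshold is $1/2$ for every amount of smoothing. Theorem 3.2 gives failure above it, and the next result gives convergence below it.

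**Theorem 4.1.** *Let $\theta<1/2$, $\rho=1-4\theta^2$, and $\beta\in[0,1)$. Rule (2) with $\eta_k=\rho\|G_k\|_*/(2L)$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(X_k)\|_*^2\le\frac{8L\Delta}{\rho^2K}+\frac{32\kappa^2\nu^2\big(1+\log(2(R+1)K)\big)}{\rho(1-\beta)K}.$$

### 4.2 Sample Cost

The capped rule exceeds the largest batch that the exact GNS would have requested along the same trajectory by at most a logarithmic factor.

**Proposition 4.2.** *Under the capped rule, with probability at least $1-p$, for all $k<K$,*
$$B_{k+1}\le\max\Big\{B_0,\ 47\kappa^2\log\frac{2(R+1)K}{p}\cdot\max_{i\le k}\frac{\mathcal B(X_i)}{\theta^2}\Big\}.$$

## 5 Conclusion

We showed that estimating the non-Euclidean GNS halves the range of safe tolerances, and that the cubic (4) describes the whole transition. Adding ranks does not widen the range. Taking $\theta<1/2$ is enough even when the GNS itself is badly underestimated.

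Our upper bounds measure the noise at every step and use neither momentum nor square-root learning rate scaling. Do they extend to those heuristics, or to odd $R$? What is the exact threshold when smoothing is combined with a prescribed learning rate schedule? In each of these cases, Theorem 3.2 shows that it is at most $1/2$.

## Appendix A. Theoretical Results

### A.1 Inequalities for the Estimator

We begin with a standard trace inequality. Inverses are taken on the range.

**Lemma A.1.** *Let $A,C\succeq0$ with $\operatorname{range}A\subseteq\operatorname{range}C$. Then*
$$(\operatorname{tr}A^{1/2})^2\le\operatorname{tr}(C^{1/2})\operatorname{tr}(C^{-1/2}A).\tag{6}$$
*If $A\succeq0$ is random with mean $C$, then $\mathbb E(\operatorname{tr}A^{1/2})^2\le(\operatorname{tr}C^{1/2})^2$.*

*Proof.* Apply Cauchy–Schwarz to $\operatorname{tr}A^{1/2}=\langle C^{1/4},C^{-1/4}A^{1/2}\rangle$. For the second claim, the range condition holds almost surely, so we may take expectations in (6). ∎

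Since $\mathbb E_k\hat C_k=C(X_k)$ for a finite batch, we have $\mathbb E_k[\hat s_k^2]\le s^2$.

The next lemma is the source of the cubic term. Although the nuclear norm is not strictly convex, averaging two centered samples always reduces it by a definite amount in expectation.

**Lemma A.2.** *Let $Z_1,Z_2$ be i.i.d. centered random matrices, with $C=\mathbb E[Z_1Z_1^\top]\neq0$, $c=\operatorname{tr}C^{1/2}$, and $a=\mathbb E\|Z_1\|_*$. Then*
$$u:=\mathbb E\Big\|\frac{Z_1+Z_2}2\Big\|_*\le a-\frac{a^3}{8c^2}.$$

*Proof.* Restricting to the range of $C$ and appending zero columns, we may assume that $C$ is invertible and $m\le n$. Take polar decompositions $Z_j=H_jU_j$, with $H_j=(Z_jZ_j^\top)^{1/2}$ and $U_jU_j^\top=I$. Take $P$ with $PP^\top=I$ and $\langle Z_1+Z_2,P\rangle=\|Z_1+Z_2\|_*$.

Set $D_j=H_j^{1/2}(P-U_j)$. Expanding gives $\|D_j\|_F^2=2\|Z_j\|_*-2\langle Z_j,P\rangle$, so
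$$\mathbb E\big[\|D_1\|_F^2+\|D_2\|_F^2\big]=4(a-u).\tag{7}$$
From $I-U_1U_2^\top=(P-U_1)P^\top+U_1(P-U_2)^\top$, we obtain
$$H_1H_2-Z_1Z_2^\top=H_1^{1/2}D_1P^\top H_2+H_1U_1D_2^\top H_2^{1/2}.$$
Multiply by $W=C^{-1/2}$ and take traces. Since $\|P\|=\|U_1\|=1$,
$$\operatorname{tr}\big(W(H_1H_2-Z_1Z_2^\top)\big)\le\|D_1\|_F\|H_2WH_1^{1/2}\|_F+\|D_2\|_F\|H_1WH_2^{1/2}\|_F.\tag{8}$$

Let $\bar H=\mathbb EH_1$, so that $\operatorname{tr}\bar H=a$. By independence and centering, the left side of (8) has mean $\operatorname{tr}(W\bar H^2)$, which is at least $a^2/c$ by (6). Independence also gives
$$\mathbb E\|H_2WH_1^{1/2}\|_F^2=\operatorname{tr}(\bar H\,WCW)=a,$$
and the same holds with the indices exchanged. Taking expectations in (8) and using Cauchy–Schwarz with (7),
$$a^2/c\le\sqrt{4(a-u)}\,\sqrt{2a}.$$
Squaring proves the claim. ∎

**Proof of Lemma 3.1.** Condition on the history and drop the index $k$. We may assume that $B$ is finite and $s(X)>0$, since otherwise $E=0$.

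We use half-sample replication (McCarthy, 1969). Let $(\zeta_j)$ be uniform among sign vectors in $\{\pm1\}^R$ with zero sum, independently of the data, and set
$$Y=\frac1R\sum_j\zeta_jG^j=\frac1R\sum_j\zeta_j(G^j-G).$$
We have $\mathbb E[\zeta_i\zeta_j]=-1/(R-1)$ for $i\ne j$, and $\sum_j(G^j-G)=0$. Hence $\mathbb E_\zeta[YY^\top]=\hat C/B$. Lemma A.1, applied with the data fixed, gives $\mathbb E_\zeta\|Y\|_*^2\le\tau^2$ and therefore $\mathbb E_\zeta\|Y\|_*\le\tau$.

Let $Z_1,Z_2$ be the errors of the two half-batch means. They are i.i.d. and centered with row covariance $2C(X)/B$, and $E=(Z_1+Z_2)/2$. For each fixed $\zeta$, the matrix $2Y$ has the law of $Z_1-Z_2$. For $q\in\{1,2\}$, convexity and Jensen's inequality in $Z_2$ give
$$\mathbb E\|E\|_*^q\le\mathbb E\|Z_1\|_*^q\le\mathbb E\|Z_1-Z_2\|_*^q\le2^q\,\mathbb E\tau^q.\tag{9}$$
The case $q=2$ is the second claim.

With $a=\mathbb E\|Z_1\|_*$, the case $q=1$ gives $u\le a\le2\mathbb E\tau$. Lemma A.2, with $c^2\le2s^2/B$, gives $u+Ba^3/(16s^2)\le a$. Together these prove (3).

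For symmetric noise, $Z_1+Z_2$ and $Z_1-Z_2$ have the same law, so the last inequality of (9) gives $u\le\mathbb E\tau$. ∎

### A.2 Upper Bounds

The controller reacts one step late. Since the batch size is monotone, the cost of this delay telescopes, as it does for the monotone preconditioner of AMSGrad (Reddi et al., 2018).

**Lemma A.3.** *Let $S=\max_{k<K}\hat s_k$. The basic and capped rules satisfy*
$$\sum_{k<K}\tau_k\le\theta\sum_{k<K}\|G_k\|_*+\frac{2S}{\sqrt{B_0}}.\tag{10}$$
*Rule (2), with any $\beta\in[0,1)$, satisfies*
$$\sum_{k<K}\tau_k^2\le\theta^2\sum_{k<K}\|G_k\|_*^2+\frac{S^2}{(1-\beta)B_0}.\tag{11}$$

*Proof.* For (10), either $\hat s_k/\sqrt{B_{k+1}}\le\theta\|G_k\|_*$ or $B_{k+1}=4B_k$. In both cases
$$\tau_k\le\theta\|G_k\|_*+2\hat s_k\big(B_k^{-1/2}-B_{k+1}^{-1/2}\big),$$
and we sum over $k$.

For (11), put $b_k=1/B_k$ and write
$$\tau_k^2=b_kN_k+\frac{\beta}{1-\beta}\,b_k(N_k-N_{k-1}).$$
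We have $0\le N_k\le S^2$, $b_{k+1}N_k\le\theta^2M_k$, and $\sum_{k<K}M_k\le\sum_{k<K}\|G_k\|_*^2$. Since $b_k$ is nonincreasing,
$$\sum_{k<K}b_kN_k\le\theta^2\sum_{k<K}\|G_k\|_*^2+S^2b_0.$$
Summation by parts gives $\sum_{k<K}b_k(N_k-N_{k-1})\le S^2b_0$, and (11) follows. ∎

**Proof of Theorem 3.3(1).** Equation (4) says that $\varepsilon_*$ is the zero of the strictly increasing function $t\mapsto1-2\theta+t^2/\nu^2-\delta/t$ on $(0,\infty)$. Since $\delta\le\nu$, this function is negative at $\delta/2$ and positive at $2\nu$. Thus
$$\delta/2\le\varepsilon_*\le2\nu.\tag{12}$$

Let $\bar v,\bar u,\bar\tau$ be the averages over $k<K$ of $\mathbb E\|G_k\|_*$, $\mathbb E\|E_k\|_*$, and $\mathbb E\tau_k$. By Jensen's inequality, the quantity to be bounded is at most $\bar v$. Smoothness and (1) give
$$\mathcal L(X_{k+1})\le\mathcal L(X_k)-\eta_k\big(\|G_k\|_*-\|E_k\|_*\big)+\frac{L\eta_k^2}2.\tag{13}$$
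Sum (13) in expectation, and apply (10) with $\mathbb ES\le(\sum_k\mathbb E\hat s_k^2)^{1/2}\le s\sqrt K$. This gives
$$\bar v\le\bar u+\sqrt2\,\delta,\qquad\bar\tau\le\theta\bar v+\frac{2\nu}{\sqrt K}.\tag{14}$$

By (3), $B_k\ge B_0$, and convexity of the cube, $\bar u+\bar u^3/(16\nu^2)\le2\bar\tau$. Combining this with (14) and $\nu/\sqrt K\le\delta$,
$$(1-2\theta)\bar u+\frac{\bar u^3}{16\nu^2}\le(2\sqrt2+4)\delta\le7\delta.\tag{15}$$
If $\bar u>7\varepsilon_*$, then
$$1-2\theta+\frac{\bar u^2}{16\nu^2}>1-2\theta+\frac{\varepsilon_*^2}{\nu^2}=\frac{\delta}{\varepsilon_*}>\frac{7\delta}{\bar u},$$
which contradicts (15). Hence $\bar v\le7\varepsilon_*+\sqrt2\delta\le10\varepsilon_*$, using (12). ∎

**Proof of Proposition 3.4.** The derivation of (14) used no restriction on $\nu$ or $K$. By Lemma 3.1, $\bar u\le\bar\tau$. Therefore $(1-\theta)\bar v\le\sqrt2\delta+2\nu/\sqrt K$. ∎

### A.3 Lower Bounds

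It suffices to construct problems for signSGD. For specSGD, apply the same losses to the diagonal of a square matrix. All gradients are then diagonal, so the iterates and estimates agree. Smoothness is preserved because $\|\operatorname{diag}X\|_\infty\le\|X\|$.

Fix $\varepsilon>0$, $\lambda\in(0,1]$, and an integer $d\ge B_0/\lambda$. The parameters are $(x,y)\in\mathbb R^d\times\mathbb R$, and $\bar x=\frac1d\sum_ix_i$. Define
$$\vartheta=\min\{\theta,\tfrac23\},\qquad\gamma=\frac1\vartheta-2+\lambda>-\frac12,\qquad z=\frac{\bar x}2+\Big(\frac12+\gamma\Big)y.$$
For an objective $\mathcal L$ to be chosen, let
$$\ell(x,y;\xi)=\mathcal L(x,y)+\varepsilon(x_\xi-\bar x),\qquad\xi\text{ uniform on }\{1,\dots,d\}.\tag{16}$$
The noise is $\varepsilon(e_\xi-\mathbf 1/d)$, so $s(X)=\varepsilon\sqrt{d-1}$. Also $|Z|_X^2=d\|Z\|_F^2=s(X)^2$, which is (5) with $\kappa=1$.

**Lemma A.4.** *Suppose the batch size is $B_0$ and $\nabla\mathcal L=\varepsilon\nabla z$ at the current point. Then for every mini-batch, with gradient $g$:*

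1. *$\tau\le\varepsilon\le\theta\|g\|_1$.*
2. *A sign step with learning rate $\eta$ changes $y$ by exactly $-\eta$, and changes $z$ by at least $-\eta(\gamma+\lambda)$.*

*Proof.* Let $q^j$ be the empirical distribution of $\xi$ on rank $j$, and let $q$ be their average. Since $q_i^j\ge0$, we have $\sum_j(q_i^j)^2\le R^2q_i^2$, and hence $\sum_j(q_i^j-q_i)^2\le R(R-1)q_i^2$. Thus $\tau\le\varepsilon\sum_iq_i=\varepsilon$.

The mini-batch gradient has entries
$$g_{x_i}=\varepsilon\Big(q_i-\frac1{2d}\Big),\qquad g_y=\varepsilon\Big(\frac12+\gamma\Big)>0.\tag{17}$$
Let $J\le B_0\le\lambda d$ be the number of distinct labels in the batch. Their entries are positive because $q_i\ge1/B_0\ge1/d$, and the other $x$-entries are negative. Therefore
$$\|g\|_1=\varepsilon(2+\gamma-J/d)\ge\varepsilon/\vartheta\ge\varepsilon/\theta.$$
The step changes $y$ by $-\eta$ and $\bar x$ by $\eta(1-2J/d)\ge\eta(1-2\lambda)$, which proves the second claim. ∎

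As long as part 1 has held at every step, each measurement satisfies $\hat s_k^2\le\theta^2B_0\|G_k\|_*^2$. Then $N_k\le\theta^2B_0M_k$. All three versions of the controller therefore keep $B_k=B_0$, and the learning rate scaling stays equal to one.

**Proof of Theorem 3.2.** Take $\varepsilon=1$ and $0<\lambda<1-1/(2\vartheta)$, so that $c=-(\gamma+\lambda)>0$. Let $\mathcal L=h(z)$, where $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. The losses (16) are smooth, convex, and Lipschitz, and $\mathcal L$ is minimized at $z=0$. Start at a point with $z=1$.

Let $\mu=0$. Whenever $z\ge1$ we have $\nabla\mathcal L=\nabla z$. By Lemma A.4 and induction, the batch size stays at $B_0$, and both $z$ and $\mathcal L$ increase by at least $c\eta_k$ at step $k$. For $\theta=0.6$ we may take $d=6B_0+1$ and $\lambda=B_0/d<1/6$.

For $\mu>0$, choose an integer $T\ge1$ with $\mu^T\le\lambda/4$, and take $d\ge2TB_0/\lambda$. Under the same induction hypothesis, the momentum buffer is a positive multiple of (17), with $q$ replaced by a weighted average $\tilde q$ of the past empirical distributions. Batches older than the last $T$ have total weight at most $\mu^T$. The number of indices with $\tilde q_i\ge1/(2d)$ is therefore at most
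$$TB_0+2d\mu^T\le\lambda d.$$
Thus part 2 of Lemma A.4 holds for the momentum step. Part 1 is unchanged, and the induction goes through. ∎

**Proof of Theorem 3.3(2).** Set
$$\varepsilon=\frac{\vartheta\varepsilon_*}8,\qquad\lambda=\frac{\varepsilon^2}{\nu^2},\qquad d=\lceil B_0/\lambda\rceil,\qquad r=\frac\delta8,$$
where the ceiling is the ordinary one. By (12), $\lambda\le1/36$. The noise satisfies $s(X)\le\varepsilon\sqrt{B_0/\lambda}=s$. We also have
$$\varepsilon\|\nabla z\|_1=\frac{\varepsilon_*}8(1-\vartheta+\vartheta\lambda)\in\Big[\frac{\varepsilon_*}{24},\frac{\varepsilon_*}8\Big],\tag{18}$$
$$\varepsilon(\gamma+\lambda)=\frac{\varepsilon_*}8(1-2\vartheta+2\vartheta\lambda)\le r.\tag{19}$$
For $\theta\le2/3$, the inequality in (19) follows from (4) and $2\vartheta\lambda\le\varepsilon_*^2/\nu^2$. For $\theta>2/3$, its left side is negative.

We now add ramps that are flat at the points the algorithm visits, in the manner of Cartis et al. (2010) and Tao et al. (2026). Start at the origin and put $y_k=-\sum_{i<k}\eta_i$. Define $\psi$ and $\chi$ by $\psi(0)=\chi(0)=0$ and
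$$\psi'(y)=-\min\Big\{2r,\ \frac L2\operatorname{dist}\big(y,\{y_0,\dots,y_K\}\big)\Big\},\qquad\chi'(t)=\min\Big\{1,\max\Big\{0,\,2+\frac{2t}\Delta\Big\}\Big\}.$$
Let
$$\Phi=\varepsilon z+\psi(y),\qquad\mathcal L=\chi(\Phi).$$

*The problem is admissible.* We have $\mathcal L(0)=0$ and $\mathcal L\ge-3\Delta/4$. By (12), (18), and $\delta\le\nu$,
$$\|\nabla\Phi\|_1\le\varepsilon_*/8+2r\le\nu/2.$$
The map $\nabla\Phi$ is $L/2$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\chi'$ is $2/\Delta$-Lipschitz with values in $[0,1]$. Hence $\nabla\mathcal L$ has Lipschitz constant at most $L/2+\nu^2/(2\Delta)\le L$.

*The gradient never changes along the trajectory.* We show by induction on $k\le K$ that $B_k=B_0$, that the $y$-coordinate of $X_k$ is $y_k$, and that $\Phi(X_k)\ge-2kr^2/L$.

Since $2Kr^2/L=\Delta/32$, these statements imply $\chi'(\Phi(X_k))=1$ and $\psi'(y_k)=0$. Thus $\nabla\mathcal L(X_k)=\varepsilon\nabla z$. For $k<K$, Lemma A.4 then gives $B_{k+1}=B_0$ and shows that the next $y$-coordinate is $y_{k+1}$. By (19), $\varepsilon z$ decreases by at most $r\eta_k$.

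On $[y_{k+1},y_k]$, the function $-\psi'$ is concave, vanishes at the endpoints, and equals $\min\{2r,L\eta_k/4\}$ at the midpoint. Its integral is at least $\min\{r\eta_k,L\eta_k^2/8\}$. Therefore
$$\Phi(X_{k+1})-\Phi(X_k)\ge\min\Big\{0,\ \frac{L\eta_k^2}8-r\eta_k\Big\}\ge-\frac{2r^2}L,$$
which completes the induction. The bound now follows from (18). ∎

### A.4 Moving Averages and Sample Cost

We use the following result of Pinelis (1994, Theorem 3.5). If $Y_1,\dots,Y_N$ are independent centered vectors in a Hilbert space with $|Y_i|\le b$, then for $t>0$,
$$\mathbb P\Big(\Big|\sum_iY_i\Big|^2>2tNb^2\Big)\le2e^{-t}.$$

Let $E_k^j=G_k^j-\nabla\mathcal L(X_k)$. By (6), $\|E_k\|_*\le|E_k|_{X_k}$ and
$$\hat s_k^2\le\frac{B_k}{R(R-1)}\sum_j|E_k^j-E_k|_{X_k}^2\le\frac{B_k}{R(R-1)}\sum_j|E_k^j|_{X_k}^2.$$
Apply Pinelis's inequality to each rank and to the whole batch, conditionally on the history, and take a union bound. With probability at least $1-2(R+1)Ke^{-t}$, for all $k<K$,
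$$\hat s_k^2\le4t\kappa^2s(X_k)^2,\qquad\|E_k\|_*^2\le\frac{2t\kappa^2s(X_k)^2}{B_k}.\tag{20}$$

**Proof of Theorem 4.1.** Write $V_k=\|G_k\|_*$. Substituting $\eta_k=\rho V_k/(2L)$ into (13) and using $2V_k\|E_k\|_*\le V_k^2+\|E_k\|_*^2$,
$$\mathcal L(X_{k+1})\le\mathcal L(X_k)-\frac\rho{4L}\Big[\Big(1-\frac\rho2\Big)V_k^2-\|E_k\|_*^2\Big].$$
All second moments are finite, by smoothness and induction. Lemma 3.1 and (11) give
$$\sum_k\mathbb E\|E_k\|_*^2\le(1-\rho)\sum_k\mathbb EV_k^2+\frac{4\,\mathbb ES^2}{(1-\beta)B_0}.$$
Summing the descent inequality therefore yields
$$\frac\rho2\sum_k\mathbb EV_k^2\le\frac{4L\Delta}\rho+\frac{4\,\mathbb ES^2}{(1-\beta)B_0}.$$
Integrating the tail bound (20) gives $\mathbb ES^2\le4\kappa^2s^2\big(1+\log(2(R+1)K)\big)$. The theorem follows because $\mathbb E\|\nabla\mathcal L(X_k)\|_*^2\le\mathbb EV_k^2$. ∎

**Proof of Proposition 4.2.** Take $t=\log(2(R+1)K/p)$ and work on the event (20). If the batch grows at step $k$, then $\theta\|G_k\|_*<\tau_k$, so
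$$\theta\|\nabla\mathcal L(X_k)\|_*<\tau_k+\|E_k\|_*\le(2+\sqrt2)\,\kappa\,s(X_k)\sqrt{t/B_k}.$$
Hence $B_{k+1}\le4B_k\le47\kappa^2t\,\mathcal B(X_k)/\theta^2$, where $\mathcal B(X_k)=\infty$ if the gradient vanishes. Applying this at the most recent increase proves the claim. ∎
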